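# Online Peak Shaving with Local Storage: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

A client who pays for peak energy usage can lower its bill by charging a battery in quiet timeslots and discharging it in busy ones. Johnson, Bar-Noy, Liu and Feng gave two online algorithms for this task. They proved that, for a lossless battery, both are $H_n$-competitive for peak reduction when the number of timeslots $n$ and the peak demand are known in advance. The hard part is to show that the battery never runs out. We give a short, self-contained proof, whose one estimate is that a partial sum of nonnegative terms is at most the whole sum. It covers both algorithms, bounded and unbounded batteries, any initial charge, and negative demands.

We then extend the argument to batteries that lose a fixed fraction of what is charged. For a bounded battery that starts full, both algorithms remain feasible and $H_n$-competitive, as Johnson et al. conjectured.

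*Keywords:* online algorithms, competitive analysis, peak shaving, harmonic numbers

## 1. Introduction

The electricity bill of a large client depends in part on the largest request it makes during the billing period. A battery lets the client buy energy before it is needed, and so shave this peak. When demands arrive online, however, energy spent on one spike may be missed at the next.

Johnson, Bar-Noy, Liu and Feng [1] solved this problem for lossless batteries, assuming that the horizon $n$ and the peak demand $D$ are announced in advance. Their main theorem says that two threshold algorithms achieve at least a $1/H_n$ fraction of the optimal peak reduction, where $H_n=1+\frac12+\dots+\frac1n$. The thresholds are chosen to give this fraction, so the content of the theorem is that the battery can always pay for them.

Our proof rests on the following idea. Consider a stretch of timeslots beginning when the battery was last full. Let $E$ be the energy that would remain at its end if we requested $D$ throughout and ignored the capacity. In the $j$th timeslot of the stretch, either algorithm requests at most $E/(jH)$ less than $D$, where $H$ is the harmonic number of the stretch's length. These amounts add up to at most $E$.

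### 1.1. Contributions

Theorem 4.2 below contains Theorems 4.4 and 4.6 and Corollary 4.7 of [1], together with their extension to arbitrary initial charge. The feasibility proof in [1] has four stages:

1. A hypothetical bad instance is shifted, truncated and padded into a normal form, with a separate argument for each algorithm.
2. The net discharge is expanded as a double sum, which is reordered to find the coefficient of each demand.
3. The result is bounded using the identity $\sum_{i=1}^nH_{i-1}=n(H_n-1)$.
4. The proof is revisited for unbounded batteries and for other initial charges.

The single inequality (4.2) replaces these stages. It applies directly to the given instance, at any timeslot. No result of [1] is assumed, and we include the matching lower bounds for completeness.

The same accounting proves the conjecture of [1] on lossy batteries that are bounded and initially full (Theorem 6.2). That conjecture was supported there by numerical solutions of nonconvex programs for several $n\le100$. The lossless proof is independent of this extension.

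### 1.2. Related Work

The model, the algorithms, the densities, the lower bounds, and the device of looking back to the last full battery all come from [1] and its preliminary versions [2, 3]. We know of no earlier proof of the main theorem by another route, and of no earlier proof of the lossy conjecture.

Scaling the offline optimum of the input seen so far is the idea behind the $\alpha$-policy of Hunsaker et al. [4] and the CR-Pursuit framework of Lin et al. [5]. Mo et al. [6] apply the latter to peak reduction when only bounds on the demands are known and the storage cannot be recharged. Their feasibility criterion compares a sum of offline savings with a quantity analogous to our $E$. They compute the best ratio by solving linear-fractional programs, whereas here each term is bounded directly.

## 2. Lossless Model and Preliminaries

**Definition 2.1.** An instance consists of a capacity $B\in(0,\infty]$, a finite initial charge $b_1\in[0,B]$, and real demands $d_1,\dots,d_n$ with peak $D=\max_i d_i>0$. Requests $r_1,\dots,r_n$ determine the battery levels
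$$b_{i+1}=\min\{B,\ b_i+r_i-d_i\}.\tag{2.1}$$
The requests are *feasible* if $b_2,\dots,b_{n+1}\ge0$. Their *peak* is $R=\max_i r_i$, and $R_{opt}$ is the infimum of the feasible peaks.

Negative demands represent a surplus of free energy. The minimum in (2.1) discards whatever does not fit in the battery. Lowering the request by that amount instead, as in [1], changes no level and cannot raise the peak.

**Definition 2.2.** An online algorithm knows $n$, $D$, $B$ and $b_1$, and chooses $r_i$ after seeing $d_1,\dots,d_i$. It is *$c$-competitive* if on every instance it is feasible and $D-R\ge(D-R_{opt})/c$.

To treat all batteries together, put $\beta_1=b_1$ and $\beta_j=B$ for $j>1$, so that always $b_j\le\beta_j$. In a given run, let $s_i$ be the largest $j\le i$ with $b_j=\beta_j$. This is the latest timeslot that began with a full battery, or 1 if there is none.

**Observation 2.1.** *If $b_{t+1}<B$ and $s=s_t$, then $s_i=s$ and $b_{i+1}=b_i+r_i-d_i$ for all $i\in[s,t]$.*

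Indeed, the levels $b_{s+1},\dots,b_{t+1}$ are all below $B$.

## 3. Lossless Offline Bound

**Definition 3.1.** The *density* of the region $[j,i]$ and the maximum density up to time $i$ are
$$\mu(j,i)=\frac{-\beta_j+\sum_{k=j}^i d_k}{i-j+1},\qquad \hat\mu(i)=\max_{1\le j\le k\le i}\mu(j,k).$$

If $B=\infty$, regions with $j>1$ have density $-\infty$, so only prefixes matter. Thus $\hat\mu(i)$ is the offline threshold called $T_i^{opt}$ in [1], for either kind of battery, with the adjustment for initial charge built in. We need only the following fact about it.

**Lemma 3.1.** *Every region satisfies $\mu(j,i)\le R_{opt}\le D$.*

*Proof.* Feasible requests with peak $R$ satisfy $0\le b_{i+1}\le\beta_j+\sum_{k=j}^i(R-d_k)$, so $R\ge\mu(j,i)$. The constant request $D$ is feasible. □

## 4. Lossless Online Problem

The two algorithms of [1] request $r_i=T_i$, with the thresholds in Table 1.

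| Alg. | threshold $T_i$ | time per slot |
|---|---|---|
| 2.a | $D-\dfrac{D-\hat\mu(i)}{H_n}$ | $O(n)$ |
| 2.b | $D-\dfrac{D-\mu(s_i,i)}{H_{n-s_i+1}}$ | $O(1)$ |

*Table 1: The online algorithms, with their labels from [1].*

For the running times, tabulate $H_1,\dots,H_n$ once and maintain prefix sums of the demands. Each density then takes constant time. At time $i$, Algorithm 2.a computes $i$ new densities and Algorithm 2.b computes one.

### 4.1. Lower Bounds

The following statement and its argument are from [1, Prop. 4.3].

**Proposition 4.1.** *A deterministic $c$-competitive algorithm has $c\ge H_n$ if $b_1>0$, and $c\ge H_n-\frac12$ if $b_1=0$.*

*Proof.* If $b_1>0$, take $D=b_1$. Let the demands be $D$ up to time $i$ and 0 afterwards. The constant request $D-D/i$ is feasible, so the algorithm must choose $r_i\le D-D/(ic)$. Being online, it obeys all these bounds on the input $(D,\dots,D)$. There $0\le b_{n+1}\le D-H_nD/c$.

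If $b_1=0$, assume $n\ge2$, since otherwise the bound is below 1. Take a finite $D\in(0,B]$ and change the first demand of these inputs to 0. For $i\ge2$, the constant request $D-D/i$ is still feasible, so $r_i\le D-D/(ic)$. The input with $i=2$ also forces $r_1\le D-D/(2c)$. On $(0,D,\dots,D)$ we obtain $0\le b_{n+1}\le D-(H_n-\frac12)D/c$. □

### 4.2. Bounded and Unbounded Batteries

**Theorem 4.2.** *Suppose $n$ and $D$ are known in advance. For a lossless battery of any capacity $B\in(0,\infty]$ and any initial charge, Algorithms 2.a and 2.b are feasible and $H_n$-competitive.*

*Proof.* By Lemma 3.1, $\mu(s_i,i)\le\hat\mu(i)\le R_{opt}\le D$. Since $H_{n-s_i+1}\le H_n$, each algorithm satisfies, along its own run,
$$\frac{D-R_{opt}}{H_n}\ \le\ D-r_i\ \le\ \frac{D-\mu(s_i,i)}{H_{n-s_i+1}}.\tag{4.1}$$
The left inequality is the claimed ratio.

For feasibility, take any $t$ with $b_{t+1}<B$, and put
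$$s=s_t,\qquad E=b_s+\sum_{k=s}^t(D-d_k).$$
Every term of $E$ is nonnegative, including $b_s=\beta_s$. Hence for $i\in[s,t]$,
$$D-\mu(s,i)=\frac{b_s+\sum_{k=s}^i(D-d_k)}{i-s+1}\le\frac{E}{i-s+1}.\tag{4.2}$$
Observation 2.1, (4.1) and (4.2) now give
$$b_{t+1}=E-\sum_{i=s}^t(D-r_i)\ \ge\ E-E\,\frac{H_{t-s+1}}{H_{n-s+1}}\ \ge\ 0.\qquad\square$$

The proof applies to any requests satisfying (4.1). In particular, if negative requests are forbidden, one may use $r_i=\max\{T_i,0\}$. Raising a request preserves the right inequality, and a request of 0 satisfies the left one because then $R_{opt}\ge0$.

## 5. Lossy Model

Now suppose that only a fraction $\eta\in(0,1]$ of the energy charged is stored. As in Sections 6 and 7 of [1], the battery is bounded and starts full, so $b_1=B<\infty$. Let $\varphi(z)=\max\{z,\eta z\}$, which equals $z$ for $z\ge0$ and $\eta z$ for $z\le0$. The levels now obey
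$$b_{i+1}=\min\{B,\ b_i-\varphi(d_i-r_i)\}.\tag{5.1}$$
Thus the capacity limits the energy stored after the loss, as in the offline analysis of [1, Thm. 6.3].

**Definition 5.1.** The *generalized average* $\mu(j,i)$ of [1] is the unique number $a$ with
$$\sum_{k=j}^i\varphi(d_k-a)=B.$$

It is well defined because the left side is a strictly decreasing bijection of the reals. The quantities $\hat\mu(i)$ and $s_i$, and the algorithms of Table 1, are defined as before with this $\mu$.

Feasible requests with peak $R$ satisfy $0\le b_{i+1}\le B-\sum_{k=j}^i\varphi(d_k-R)$, so $R\ge\mu(j,i)$. The constant request $D$ is still feasible. Hence Lemma 3.1 and (4.1) remain true.

The lower bound $H_n$ also remains true. The offline solutions in the first part of Proposition 4.1 use only the initial charge, and $b_{i+1}\le b_i+r_i-d_i$ still holds because $\varphi(z)\ge z$.

## 6. Lossy Competitiveness

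We will give charging timeslots weight $\eta$ and discharging timeslots weight 1. This calls for a weighted harmonic sum.

**Lemma 6.1.** *Let $w_1,\dots,w_t\in[0,1]$ and $W_i=w_1+\dots+w_i$, with $W_0=0$. Then*
$$\sum_{i=1}^t\frac{w_i}{1+W_{i-1}}\le H_t.$$

*Proof.* We use Euler's interpolation of the harmonic numbers, $h(y)=\sum_{j\ge1}\bigl(\frac1j-\frac1{j+y}\bigr)$. It is increasing for $y\ge0$, with $h(0)=0$ and $h(t)=H_t$. For $y\ge0$ and $w\in[0,1]$,
$$h(y+w)-h(y)=\sum_{j\ge1}\frac{w}{(j+y)(j+y+w)}\ge\sum_{j\ge1}\frac{w}{(j+y)(j+y+1)}=\frac{w}{1+y}.$$
So the sum in the lemma is at most $h(W_t)\le H_t$. □

**Theorem 6.2.** *Suppose $n$ and $D$ are known in advance. For a bounded, initially full battery obeying (5.1) with any $\eta\in(0,1]$, Algorithms 2.a and 2.b are feasible and $H_n$-competitive.*

*Proof.* By (4.1), only feasibility needs proof. Take $t$ with $b_{t+1}<B$, and put $H=H_{n-s_t+1}$. Renumber the timeslots so that $s_t$ becomes 1. Then $H\ge H_t$, $b_1=B$, and $b_2,\dots,b_{t+1}<B$.

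For $i\in[1,t]$, choose $w_i\in\{\eta,1\}$ with $\varphi(d_i-r_i)=w_i(d_i-r_i)$, and define $W_i$ as in Lemma 6.1. Since $b_2<b_1$, the first timeslot discharges, so $w_1=1$. Put
$$x_i=D-d_i\ge0,\qquad g_i=D-\mu(1,i),\qquad E=B+\sum_{i=1}^tw_ix_i.$$
By (5.1) and (4.1),
$$b_{t+1}=E-\sum_{i=1}^tw_i(D-r_i)\ \ge\ E-\frac1H\sum_{i=1}^tw_ig_i.\tag{6.1}$$

To bound $g_i$, apply $\varphi(z)\ge z$ to the last term in Definition 5.1, and $\varphi(z)\ge w_kz$ to the earlier ones:
$$B=\sum_{k=1}^i\varphi(g_i-x_k)\ \ge\ (g_i-x_i)+\sum_{k=1}^{i-1}w_k(g_i-x_k).$$
For $i=1$ this says $w_1g_1\le B+w_1x_1$. For $i\ge2$ it gives $(1+W_{i-1})g_i\le E+x_i$, and hence
$$w_ig_i\le\frac{w_i}{1+W_{i-1}}\,E+w_ix_i.$$
Add these bounds. The term $B$ and the terms $w_ix_i$ sum to $E$, and $w_1/(1+W_0)=1$. By Lemma 6.1,
$$\sum_{i=1}^tw_ig_i\ \le\ E\sum_{i=1}^t\frac{w_i}{1+W_{i-1}}\ \le\ EH_t\ \le\ EH.$$
Now (6.1) gives $b_{t+1}\ge0$. □

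**Example.** With losses, the full initial charge matters. Let $\eta<1$, $B=D=1$, $b_1=0$ and $d=(0,1)$. Suppose we replace $B$ by $b_1$ in the definition of $\mu(1,i)$, as in the lossless case. Then $\mu(1,1)=\mu(2,2)=0$ and $\mu(1,2)=1/(1+\eta)$. Both algorithms store $\eta/3$ in the first timeslot. In the second they try to discharge $\frac{2\eta}{3(1+\eta)}$, which is more than they hold.

## 7. Conclusion

Once demands are measured downward from the known peak, feasibility of the lossless algorithms of [1] follows from bounding a partial sum by the whole sum. A weighted version of the argument gives the same optimal ratio $H_n$ for bounded lossy batteries that start full. We have not determined the best ratio for a lossy battery that starts below capacity.
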